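# Nash Seeking with Multiplicative Multipliers Enforces HVAC Consumption Limits Only on Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what the constrained Nash seeking strategy of Ye and Hu computes when the stubborn players' consumptions or the users' preferences change over time. The outcome is described by a *banked equilibrium*, in which unused slack of a consumption limit is saved and later spent on violating that limit. Strongly monotone scalar aggregate games with a Lipschitz condition and a one-sided slope condition are treated first. The banked equilibrium exists and is unique for every bounded measurable schedule. The strategy converges to it as the schedule is slowed down, for small gains in general and for all gains when the price is affine and increasing. A necessary and sufficient condition for tracking the moving Nash equilibrium follows. For heating, ventilation and air conditioning (HVAC) systems, neither slowness nor small gains are needed. The cumulative aggregate consumption stays within $O(\log t)$ of the banked equilibrium, and the optimal coefficients of $\log t$ are found. For affine prices, one added constant in the multiplier law restores approximate tracking.

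## I. INTRODUCTION

In price based demand response, each user's bill depends on the aggregate consumption, and each user must stay between a lower and an upper consumption limit. Ye and Hu [1] combined a consensus estimate of the aggregate with the smooth primal-dual dynamics of [2], in which each Lagrange multiplier changes at a rate proportional to itself. They also allowed stubborn players, who take part in the consensus protocol but hold their consumption constant.

Such a strategy is meant to run while the weather changes and stubborn players revise their commitments. What does it compute then? One would expect it to follow the moving Nash equilibrium, at least when the changes are slow. In general it does not. The multiplier of a slack limit decays exponentially, and it needs a comparable time to grow back. Meanwhile its owner violates the limit, which moves the price and changes how fast every other multiplier decays. This paper describes the resulting network behavior exactly.

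**Related Work:** Later strategies for aggregate games handle local constraints by projection [4], [5], and projected primal-dual dynamics for time-dependent problems are studied in [6]. The delay of a single multiplicative variable is the classical entry-exit phenomenon [7]. In several dimensions, Hsu and Ruan [8] start from a given singular orbit whose jumps involve one fast coordinate at a time, at nondegenerate points. Borsotti [9] and Beldiman and Halanay [10] locate the exit from an invariant set through the transverse linearization and find $\varepsilon|\log\varepsilon|$ corrections caused by Jordan blocks.

Two works on autonomous systems are closest in method. Champagnat and Henry [11] prove uniqueness of a logarithmic limit for finite Lotka–Volterra systems with mutations. Berthier [12] relates a multiplicative gradient flow to a linear complementarity system. To my knowledge, the limit law has not been established for arbitrary measurable inputs, where exits may be simultaneous, degenerate or infinite in number. I also know of no sharp error bound on an unbounded horizon.

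Several classical ideas are used below. For quadratic costs, the limit is a sweeping process in the sense of Moreau [13], and the multipliers act as an exponential penalty for it, as in [14]. The convergence proof uses the monotonicity method for weak limits [15]. The error estimate adapts the contraction argument for reflection maps [16], and Corollary 2 is a form of Volterra's time-average principle [17].

The contributions are the following.

- For strongly monotone games under Assumption 2 below, the slow limit of the strategy is identified and proved unique. This holds for small gains, and for all gains under an affine price. The limit tracks the Nash equilibrium exactly when no constraint becomes strictly binding after having been slack.
- For HVAC systems, a logarithmic error bound with optimal coefficients is proved for all gains, all connected undirected graphs and all bounded measurable schedules. Long-run averages are obtained, as is the recovery time after a stubborn player raises its consumption from an inner equilibrium.
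- For affine prices, a smooth modification is shown to have a slow limit that respects the constraints and lies as close to the Nash equilibrium as desired.

Section II collects preliminaries and Section III states the problem. General games are treated in Section IV and HVAC systems in Section V. Section VI evaluates the formulas on the data of [1], and Section VII concludes.

## II. PRELIMINARIES AND NOTATIONS

For $l\in\mathbb R^N$, write $\bar l=\sum_i l_i$. The Euclidean norm is $|\cdot|$. The norm and weak convergence of $L^2(0,T)$ are written $\|\cdot\|$ and $\rightharpoonup$. Positive constants $c,C$ may change from line to line.

### A. Dynamic Average Consensus

Let $L$ be the Laplacian of a connected undirected graph. The estimator of [3] is

$$\dot D=-(I+L)D-L\kappa+Nl,\qquad \dot\kappa=LD. \tag{1}$$

The mean of $\kappa$ is constant and plays no role. Let $\tilde\kappa$ be the coordinates of the rest of $\kappa$ in an orthonormal basis of $\mathbf 1^\perp$, and put $\chi=(D,\tilde\kappa)$. Then $\dot\chi=A\chi+Bl$ with $A$ Hurwitz, and the $D$-component of $\chi^e(l)=-A^{-1}Bl$ is $\bar l\mathbf 1$ [1, Sec. IV-B]. Direct calculation gives

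$$\tfrac{d}{dt}\tfrac12|\chi|^2=Nl^TD-D^T(I+L)D. \tag{2}$$

### B. Two Facts from Analysis

**(F1)** If $x$ is absolutely continuous, then $\dot x=0$ almost everywhere (a.e.) on $\{x=0\}$.

**(F2)** If absolutely continuous functions $U_\varepsilon$ and their derivatives are uniformly bounded, then $\dot U_\varepsilon(\cdot/\varepsilon)\rightharpoonup0$ as $\varepsilon\to0$. Indeed, these functions are bounded and their integral over any interval is $O(\varepsilon)$.

## III. SYSTEM MODEL AND PROBLEM FORMULATION

The $N$ users consist of a set $\mathcal R$ of $n\ge1$ rational players and a possibly empty set $\mathcal S$ of stubborn players. Player $i\in\mathcal S$ consumes $l_i=l_i^s(t)$. Player $i\in\mathcal R$ has the cost

$$C_i(l_i,\bar l)-w_i(t)\,l_i$$

and limits $l_i^{\min}<l_i^{\max}$. The term $w_i$ models a change in preference or in the base price. A *schedule* is a bounded measurable function $d=(w,l^s)$ on $[0,\infty)$.

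Define the marginal costs and the slacks by

$$g_i=\partial_1C_i+\partial_2C_i,\qquad F_i(l)=g_i(l_i,\bar l),$$

$$s_{i1}(l_i)=l_i-l_i^{\min},\qquad s_{i2}(l_i)=l_i^{\max}-l_i .$$

In the strategy of [1, Sec. V], written here for general marginal costs, every user runs (1). Each rational player also runs

$$\dot l_i=-\delta k_i\big(g_i(l_i,D_i)-w_i-\eta_{i1}+\eta_{i2}\big), \tag{3}$$

$$\dot\eta_{ij}=-\delta m_{ij}\,\eta_{ij}\,s_{ij}(l_i),\qquad \eta_{ij}(0)>0, \tag{4}$$

with $\delta,k_i,m_{ij}>0$. From now on, explicit sums over $i$ and $j$ run over $\mathcal R$ and $\{1,2\}$. A bar still denotes the sum over all $N$ users.

**Problem 1.** Describe the consumptions produced by (1), (3), (4) under a non-constant schedule, and decide when they follow the Nash equilibrium of the current game.

**Assumption 1.** The communication graph is connected and undirected.

**Assumption 2.** Each $g_i$ is $C^1$ on $\mathbb R^2$, and there are $\alpha,b>0$ such that:

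1. $|\partial_2g_i|\le b$;
2. $\sum_i(l_i-l_i')(F_i(l)-F_i(l'))\ge\alpha|l-l'|^2$ whenever $l$ and $l'$ agree on $\mathcal S$;
3. $\partial_1g_i>0$ and $\partial_1g_i+2N\partial_2g_i\ge0$.

We say that *the price is affine* if $C_i=V_i(l_i)+(a\bar l+p_0)l_i$, with $a>0$ and $V_i$ convex and $C^2$. In that case

$$g_i(l_i,D_i)=\varphi_i(l_i)+aD_i,\qquad \varphi_i'=V_i''+a\ge a, \tag{5}$$

and Assumption 2 holds with $\alpha=b=a$.

**Remark 1.** A non-affine price $P$ gives $\partial_2g_i=P'+l_iP''$, which is unbounded on $\mathbb R^2$. Such a price is covered only if its marginal costs agree with functions satisfying Assumption 2 on the bounded set that Lemma 2 provides for those functions.

By Assumption 2.2, the game frozen at time $t$ has a unique Nash equilibrium $l^*(t)$, which depends continuously on $d(t)$. It is characterized by

$$F_i(l^*)-w_i=\eta_{i1}^*-\eta^*_{i2},\quad \eta_{ij}^*\ge0,\quad s_{ij}(l_i^*)\ge0,\quad \eta^*_{ij}s_{ij}(l_i^*)=0. \tag{6}$$

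As in [1], an equilibrium is *inner* if all its slacks are positive.

## IV. ENERGY CONSUMPTION GAME WITH SLOWLY VARYING SCHEDULES

### A. Game Analysis

The relevant solution concept replaces each slack in (6) by its integral over the past.

**Definition 1.** A *banked equilibrium* for $d$ is a locally bounded measurable path $y$, with $y_i=l_i^s$ on $\mathcal S$, for which there are measurable $\mu_{ij}\ge0$ such that, a.e.,

$$F_i(y)-w_i=\mu_{i1}-\mu_{i2},\qquad x_{ij}(t):=\int_0^ts_{ij}(y_i)\ge0,\qquad \mu_{ij}x_{ij}=0. \tag{7}$$

Thus a player ignores a limit while the balance $x_{ij}$ is positive. Since $x_{i1}+x_{i2}>0$ for $t>0$, at most one of $\mu_{i1},\mu_{i2}$ is nonzero, so $y$ determines $\mu$. By (F1), the last two conditions in (7) imply

$$s_{ij}(y_i)=0\ \text{ a.e. on }\{x_{ij}=0\},\qquad \mu_{ij}s_{ij}(y_i)=0\ \text{ a.e.} \tag{8}$$

**Lemma 1.** Under Assumption 2, there is at most one banked equilibrium on any interval $[0,T]$.

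*Proof:* Let $y,y'$ be two of them, and put $\Delta_i=\int_0^t(y_i-y_i')$ and $q=\bar y-\bar y'$. By (F1), $y_i=y_i'$ a.e. on $\{\Delta_i=0\}$. Hence, for a.e. $t$,

$$\frac{d}{dt}\sum_i|\Delta_i|=2\sum_{i:\Delta_i>0}(y_i-y_i')-q. \tag{9}$$

Fix such a $t$. Exchanging $y$ and $y'$ if necessary, assume $q\ge0$.

If $\Delta_i>0$, then $x_{i1}=x_{i1}'+\Delta_i>0$ and $x_{i2}'=x_{i2}+\Delta_i>0$. So $\mu_{i1}=\mu_{i2}'=0$, and

$$g_i(y_i,\bar y)\le w_i\le g_i(y_i',\bar y')\le g_i\big(y_i'+\tfrac q{2N},\,\bar y\big),$$

where the last step uses Assumption 2.3. Since $\partial_1g_i>0$, it follows that $y_i-y_i'\le q/(2N)$. Therefore (9) is nonpositive, and all $\Delta_i$ vanish identically. $\square$

### B. Nash Equilibrium Seeking under a Slow Schedule

**Lemma 2.** Let Assumptions 1 and 2 hold, and let $M>0$. There is $\delta_0>0$ such that the solutions of (1), (3), (4) are bounded on $[0,\infty)$, uniformly over $\delta<\delta_0$ and over all schedules and initial states bounded by $M$. If the price is affine, the same holds for each fixed $\delta>0$, with a bound that may depend on $\delta$.

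*Proof:* Let $l_i^\circ$ and $r_i$ be the midpoint and half-width of $[l_i^{\min},l_i^{\max}]$, and put $z_i=l_i-l_i^\circ$. Then $s_{i1}=r_i+z_i$ and $s_{i2}=r_i-z_i$. The multipliers stay positive, and

$$E=\sum_i\frac{z_i^2}{2k_i}+\sum_{i,j}\frac{\eta_{ij}}{m_{ij}}$$

satisfies

$$\dot E=-\delta\sum_i\big[z_i(g_i(l_i,D_i)-w_i)+r_i(\eta_{i1}+\eta_{i2})\big]. \tag{10}$$

With $e=D-\bar l\mathbf 1$, Assumptions 2.1 and 2.2 give

$$\dot E\le\delta\big(C(1+|e|^2)-cE\big). \tag{11}$$

Split $l=l^{\mathcal R}+l^{\mathcal S}$ into its rational and stubborn entries, and put $\zeta=\chi-\chi^e(l^{\mathcal R})$. Then $|e|\le|\zeta|+C$ and

$$\dot\zeta=A\zeta+Bl^{\mathcal S}-\chi^e(\dot l^{\mathcal R}). \tag{12}$$

Since $A$ is Hurwitz, there is $C_0$ such that $|\zeta|\le C_0$ on every interval $[0,t]$ on which $|\dot l^{\mathcal R}|\le1$ a.e.

Consider the maximal initial interval on which the solution exists and $|\zeta|<C_0+1$. On it, (11) gives $E\le C_1$, and then (3) gives $|\dot l^{\mathcal R}|\le\delta C_2$. Neither constant depends on $\delta$. For $\delta<1/C_2$ we get $|\zeta|\le C_0$ there, so the interval is $[0,\infty)$.

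Now let the price be affine. Take $\Pi\succ0$ with $A^T\Pi+\Pi A=-I$, and put $W=|\chi|^2/(2N)+\sigma\chi^T\Pi\chi$ with $\sigma>0$. By (2), (5) and (10),

$$\dot W\le l^TD-\tfrac\sigma2|\chi|^2+\sigma C|l|^2,$$

$$\dot E/\delta\le-a|z|^2+C|z|-a\sum_iz_iD_i-\sum_{i,j}r_i\eta_{ij}.$$

Moreover, $l^TD-\sum_iz_iD_i\le C|\chi|$. For small $\sigma$, the function $U=E/\delta+aW$ therefore satisfies $\dot U\le C-cU$. $\square$

**Theorem 1.** Let Assumptions 1 and 2 hold.

(a) Every schedule $d$ has exactly one banked equilibrium $y$.

(b) For every $M>0$ there is $\delta^*>0$ with the following property. Fix $\delta<\delta^*$, and fix a schedule $d$ and an initial state bounded by $M$. Drive (1), (3), (4) by $d(\varepsilon t)$. Then, for every $T$,

$$l(\cdot/\varepsilon)\to y,\qquad D(\cdot/\varepsilon)\to\bar y\mathbf 1\qquad\text{in }L^2(0,T)\text{ as }\varepsilon\to0.$$

(c) If the price is affine, (b) holds for every $\delta>0$.

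*Proof:* A superscript $\varepsilon$ denotes evaluation at $t=\tau/\varepsilon$, and integrals without limits are over $\tau\in(0,T)$. Put $g_i^\varepsilon=g_i(l_i^\varepsilon,D_i^\varepsilon)$ and $v^\varepsilon(\tau)=\dot l^{\mathcal R}(\tau/\varepsilon)$. All these functions are uniformly bounded by Lemma 2. From any sequence $\varepsilon\to0$, extract a subsequence with $l^\varepsilon\rightharpoonup y$ and $\eta^\varepsilon\rightharpoonup\mu\ge0$.

*Weak limits.* Applying (F2) to $\chi$ and to $l^{\mathcal R}$ gives

$$D^\varepsilon\rightharpoonup\bar y\mathbf 1,\qquad v^\varepsilon\rightharpoonup0,\qquad g_i^\varepsilon\rightharpoonup G_i:=w_i+\mu_{i1}-\mu_{i2}. \tag{13}$$

The functions $x_{ij}^\varepsilon(\tau)=\int_0^\tau s_{ij}(l_i^\varepsilon)$ converge pointwise to $x_{ij}(\tau)=\int_0^\tau s_{ij}(y_i)$. By (4),

$$\eta_{ij}^\varepsilon=\eta_{ij}(0)\exp(-\delta m_{ij}x_{ij}^\varepsilon/\varepsilon).$$

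Boundedness of $\eta^\varepsilon$ forces $x_{ij}\ge0$. Also $\eta^\varepsilon_{ij}\to0$ pointwise on $\{x_{ij}>0\}$. Hence $\mu_{ij}x_{ij}=0$, and (8) holds. It remains to prove strong convergence, which will give $G_i=F_i(y)$.

*Energy identity.* Applying (F2) to $E$ and using (10),

$$\int\sum_i(l_i^\varepsilon-l_i^\circ)g_i^\varepsilon\to\int\sum_i\big[(y_i-l_i^\circ)w_i-r_i(\mu_{i1}+\mu_{i2})\big].$$

Together with (13), this gives

$$J_\varepsilon:=\int\sum_i(l_i^\varepsilon-y_i)(g_i^\varepsilon-F_i(y))\to-\int\sum_{i,j}\mu_{ij}s_{ij}(y_i). \tag{14}$$

The right side is zero by (8).

*Strong convergence for an affine price.* Put $\tilde D=D^\varepsilon-\bar y\mathbf 1$. By (F2), the integral of the right side of (2) tends to zero. That expression also vanishes at $(l,D)=(y,\bar y\mathbf 1)$. Expanding it about this weak limit gives

$$N\int(l^\varepsilon-y)^T\tilde D=\int\tilde D^T(I+L)\tilde D+o(1).$$

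Since $l^\varepsilon=y$ on $\mathcal S$, (5) yields

$$J_\varepsilon\ge a\|l^\varepsilon-y\|^2+\tfrac aN\|\tilde D\|^2+o(1). \tag{15}$$

Both norms therefore tend to zero.

*Strong convergence in general.* Let $p$, $q$ and $u$ be the upper limits of $\|l^\varepsilon-y\|$, $\|e^\varepsilon\|$ and $\|v^\varepsilon\|$, respectively. The constants below depend on $M$ but not on $\delta<\delta_0$ or $T$. From $J_\varepsilon\to0$ and Assumption 2 we get $\alpha p^2\le bpq$, so $p\le Cq$.

In (12), the response to $\zeta(0)$ and $Bl^{\mathcal S}$ converges in $L^2(0,T)$ to $\chi^e(l^{\mathcal S})$. This holds because $e^{At}$ is integrable and translations are continuous in $L^2$. By Young's inequality, the response to the last term of (12) has norm at most $C\|v^\varepsilon\|$. Since $e$ is the $D$-component of $\zeta-\chi^e(l^{\mathcal S})$, we obtain $q\le Cu$.

Next, (3) gives

$$\frac{\|v_i^\varepsilon\|^2}{\delta k_i}=-\int v_i^\varepsilon(g_i^\varepsilon-F_i(y))-\int v_i^\varepsilon(F_i(y)-w_i)+\int v_i^\varepsilon(\eta^\varepsilon_{i1}-\eta^\varepsilon_{i2}).$$

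The first term on the right has upper limit at most $Cu(p+q)$, because $g_i$ is Lipschitz on bounded sets. The second tends to zero by (13). Applying (F2) to $\sum_j\eta_{ij}s_{ij}(l_i)$ shows that the third equals

$$\delta\sum_jm_{ij}\int\eta_{ij}^\varepsilon\,s_{ij}(l_i^\varepsilon)^2+o(1).$$

On $\{x_{ij}>0\}$, this integrand tends to zero boundedly. On $\{x_{ij}=0\}$, it is at most $C(l_i^\varepsilon-y_i)^2$ by (8). Altogether,

$$u^2\le C\delta u(p+q)+C\delta^2p^2\le C(\delta+\delta^2)u^2.$$

For small $\delta$, this forces $u=q=p=0$.

*Conclusion.* In both cases, $y$ is a banked equilibrium on $[0,T]$. By Lemma 1 it does not depend on the subsequence, and the paths obtained for different $T$ are consistent. This proves (b) and (c). Taking $M$ large and $\delta$ small proves (a). $\square$

The limit depends on neither the graph nor the gains.

**Corollary 1.** Under Assumptions 1 and 2, the following are equivalent on $[0,T]$:

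(a) $y=l^*$ a.e.;

(b) $y$ satisfies all consumption limits a.e.;

(c) $\eta^*_{ij}(t)\int_0^ts_{ij}(l_i^*)=0$ for a.e. $t$ and all $i,j$.

If they fail, then in the setting of Theorem 1(b) or (c) there is $c_0>0$ such that

$$\int_0^{T/\varepsilon}\sum_{i,j}\max\{0,-s_{ij}(l_i)\}\,dt=\frac{c_0+o(1)}{\varepsilon}.$$

*Proof:* Clearly (a) implies (b). If (b) holds, (7) and (8) give (6), hence (a). The pair $(l^*,\eta^*)$ satisfies every condition in (7) except possibly the last, which is (c). Since the path determines the multipliers, Lemma 1 shows that (a) and (c) are equivalent. The final claim follows from $L^2$ convergence and the failure of (b). $\square$

### C. A Modified Strategy That Tracks

Borrowing the perturbed complementarity condition of interior-point methods [18], replace (4) by

$$\dot\eta_{ij}=\delta m_{ij}\big(\gamma-\eta_{ij}s_{ij}(l_i)\big),\qquad\gamma>0. \tag{16}$$

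**Theorem 2.** Let Assumption 1 hold and let the price be affine. Fix any gains, any schedule $d$ and any initial state with $\eta_{ij}(0)>0$. Drive (1), (3), (16) by $d(\varepsilon t)$. Then $l(\cdot/\varepsilon)$ converges in $L^2(0,T)$ to a path $y^\gamma$ that satisfies, a.e.,

$$l_i^{\min}<y_i^\gamma<l_i^{\max}\quad(i\in\mathcal R),\qquad |y^\gamma-l^*|^2\le2n\gamma/a.$$

*Proof:* The right side of (10) gains only the constant $2n\delta\gamma$, so the affine part of Lemma 2 still holds. Since $\dot\eta_{ij}\ge\delta m_{ij}(\gamma-C\eta_{ij})$, the multipliers are also bounded away from zero.

Take weak limits $y,\mu$ as before, so that (13) holds. Applying (F2) to $\log\eta_{ij}$ gives $\gamma/\eta_{ij}^\varepsilon\rightharpoonup s_{ij}(y_i)$. The inequality $1/\eta\ge2/\mu-\eta/\mu^2$ then yields $\mu_{ij}s_{ij}(y_i)\ge\gamma$.

The limit in (14) becomes $\int\sum_{i,j}(\gamma-\mu_{ij}s_{ij}(y_i))\le0$, while (15) is unchanged. Hence the convergence is strong and $\mu_{ij}s_{ij}(y_i)=\gamma$. So all slacks are positive, and

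$$F_i(y)-w_i=\frac{\gamma}{s_{i1}(y_i)}-\frac{\gamma}{s_{i2}(y_i)}.$$

By strong monotonicity, this system has only one solution with positive slacks, so the whole family converges. Finally, (6) gives

$$a|y-l^*|^2\le\sum_i(y_i-l_i^*)(F_i(y)-w_i)=\sum_{i,j}\mu_{ij}\big(s_{ij}(y_i)-s_{ij}(l_i^*)\big)\le2n\gamma.\quad\square$$

## V. ENERGY CONSUMPTION GAME OF HVAC SYSTEMS WITH ARBITRARY SCHEDULES

We return to the original law (4). The HVAC model of [1] has an affine price and $V_i=\nu_i\xi_i^2(l_i-\hat l_i)^2$ with $\nu_i\xi_i^2>0$. Thus

$$g_i=h_il_i+aD_i-\beta_i,\qquad h_i=2\nu_i\xi_i^2+a,\qquad\beta_i=2\nu_i\xi_i^2\hat l_i-p_0.$$

Changes in $\hat l_i$ and $p_0$ are absorbed in $w_i$. Throughout this section, Assumption 1 holds, and $a>0$ and all gains are arbitrary.

### A. A Sharp Logarithmic Bound

**Theorem 3.** Let $l$ be produced by (1), (3), (4) under a schedule $d$ bounded by $M$. Let $y$ be the banked equilibrium of a schedule $d'$, and define

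$$\Lambda_j=\sum_i\frac1{\delta m_{ij}},\qquad K(t)=1+\sup_{t'\le t}\Big|\int_0^{t'}(d-d')\Big|.$$

Then, for all $t\ge1$,

$$-\Lambda_2\log t-CK(t)\le\int_0^t(\bar l-\bar y)\le\Lambda_1\log t+CK(t), \tag{17}$$

$$\Big|\int_0^t(l_i-y_i)\Big|\le C\big(\log t+K(t)\big). \tag{18}$$

Here $C$ depends only on the game, the graph, the gains, the initial state and $M$. In particular, $K=1$ when $d'=d$.

For every HVAC game, graph, choice of gains and initial state, neither $\Lambda_1$ nor $\Lambda_2$ can be decreased, even among constant schedules $d'=d$.

*Proof:* Fix $T\ge1$, work on $[0,T]$, and write $K=K(T)$. Put

$$\Delta_i=\int_0^t(l_i-y_i),\qquad\Delta=\int_0^t(\bar l-\bar y)=\sum_i\Delta_i+O(K).$$

*Integrated equations.* The state is bounded by Lemma 2. Integrating $\dot\chi=A\chi+Bl$ gives $\int_0^tD_i=\int_0^t\bar l+O(1)$. Integrating (3) and subtracting the integral of the first equation of (7) then gives

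$$h_i\Delta_i+a\Delta+\int_0^t(\eta_{i2}-\eta_{i1}-\mu_{i2}+\mu_{i1})=O(K). \tag{19}$$

Let $X_{ij}=\int_0^ts_{ij}(l_i)$, so that

$$X_{i1}=x_{i1}+\Delta_i,\qquad X_{i2}=x_{i2}-\Delta_i,\qquad\eta_{ij}=\eta_{ij}(0)e^{-\delta m_{ij}X_{ij}}.$$

Boundedness of $\eta$ gives $X_{ij}\ge-C_0$.

Put $H_{ij}=\log T/(\delta m_{ij})$. Let $\hat\eta_{ij}$ equal $\eta_{ij}$ where $X_{ij}\le H_{ij}$, and zero elsewhere. Then $0\le\eta_{ij}-\hat\eta_{ij}\le\eta_{ij}(0)/T$. With $\theta_i=a/h_i$ and

$$q_i=\frac1{h_i}\int_0^t(\hat\eta_{i2}-\hat\eta_{i1}-\mu_{i2}+\mu_{i1}),$$

equation (19) becomes

$$|\Delta_i+\theta_i\Delta+q_i|\le C_1K. \tag{20}$$

*Barrier argument.* Suppose that $\Delta_i<-H_{i2}-C_0$. Then $X_{i2}>H_{i2}$ and $x_{i1}>0$. So $\hat\eta_{i2}=\mu_{i1}=0$, and $\dot q_i\le0$ at almost every such time.

Let $\Delta^-=\max_{[0,T]}(-\Delta)\ge0$. By (20), the supposition holds whenever $q_i$ exceeds

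$$\theta_i\Delta^-+H_{i2}+C_0+C_1K.$$

Since $q_i(0)=0$, it never exceeds this level. Summing (20) over $i$, with $\Theta=\sum_i\theta_i$, gives

$$(1+\Theta)\Delta^-\le\Theta\Delta^-+\sum_iH_{i2}+CK.$$

Hence $\Delta^-\le\Lambda_2\log T+CK$.

Symmetrically, $\Delta_i>H_{i1}+C_0$ implies $\hat\eta_{i1}=\mu_{i2}=0$ and $\dot q_i\ge0$. With $\Delta^+=\max_{[0,T]}\Delta$, this gives $-q_i\le\theta_i\Delta^++H_{i1}+CK$, and then $\Delta^+\le\Lambda_1\log T+CK$. Taking $t=T$ proves (17). The two bounds on $q_i$, inserted in (20), prove (18).

*Optimality.* Fix constant stubborn consumptions. For $i\in\mathcal R$, set $y_i=l_i^{\max}$ and $w_i=F_i(y)$. Then $y$ is the banked equilibrium, with $\mu=0$ and $x_{i2}=0$.

By (18), $X_{i1}$ grows linearly, so $\eta_{i1}$ is integrable. Now (19) gives $\int_0^T\sum_i\eta_{i2}=O(\log T)$. For large $T$, there is therefore a time $t\le T$ at which every $\eta_{i2}(t)\le C(\log T)/T$. At that time,

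$$-\Delta(t)=\sum_iX_{i2}(t)\ge\Lambda_2(\log T-\log\log T)-C.$$

Hence $\liminf_{t\to\infty}\Delta(t)/\log t=-\Lambda_2$. The choice $y_i=l_i^{\min}$ treats $\Lambda_1$ in the same way. $\square$

**Remark 2.** The banked equilibrium of $d(\varepsilon t)$ is $y(\varepsilon t)$. In slow time, Theorem 3 therefore bounds the error in cumulative consumption by $O(\varepsilon\log(1/\varepsilon))$ on bounded intervals. The bound is uniform over all schedules bounded by $M$, however often the limits switch.

### B. Schedules Whose Average Game Has an Inner Nash Equilibrium

**Corollary 2.** Suppose that $t^{-1}\int_0^td\to d^{\rm av}$, and let $l^{\rm av}$ be the Nash equilibrium for the constant schedule $d^{\rm av}$. Then

$$\frac1t\int_0^tl\to l^{\rm av},\qquad\frac1t\log\eta_{ij}(t)\to-\delta m_{ij}s_{ij}(l_i^{\rm av}).$$

If $l^{\rm av}$ is inner, then $(l,D)$ approaches exponentially the solution of (1), (3) with the multipliers deleted.

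*Proof:* By (6), the constant path $l^{\rm av}$ is the banked equilibrium of $d'=d^{\rm av}$. Here $K(t)=o(t)$, so (18) and (4) give the two limits.

If $l^{\rm av}$ is inner, all multipliers decay exponentially. The difference between the two solutions obeys the linear system formed by (1) and $\dot l_i=-\delta k_i(h_il_i+aD_i)$, with $l^{\mathcal S}=0$, forced by these multipliers. That system is exponentially stable: the computation in Lemma 2 shows that $U=\sum_il_i^2/(2\delta k_i)+aW$ satisfies $\dot U\le-cU$ along its unforced solutions. $\square$

So if the limits are slack on the average day, the strategy eventually ignores them on every day.

### C. Stubborn Players That Revise Their Consumption

Let $w=0$. Write $l_i^*(u)$ for the equilibrium action of rational player $i$ when the stubborn players consume $u$ in total. Let $u_i^\dagger$ be the level at which $l_i^*(u)$ reaches $l_i^{\min}$.

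**Corollary 3.** (a) Suppose that the total stubborn consumption $u(t)$ is nondecreasing and that $l^*(u(0))$ is inner. With $\langle u\rangle_t=t^{-1}\int_0^tu$,

$$\int_0^tl_i=t\,l_i^*(\langle u\rangle_t)+O(\log t),\qquad i\in\mathcal R.$$

(b) Suppose that the stubborn players switch at time $T$ between two fixed profiles, with totals $u_0<u_1$, and that $l^*(u_0)$ is inner. Suppose that some $u_i^\dagger<u_1$, let $u^\dagger$ be the largest such level, and put

$$\tau^\dagger=\frac{u_1-u_0}{u_1-u^\dagger}.$$

As $T\to\infty$, the path $l(T\tau)$ converges in $L^2$ on bounded intervals. Its limit violates a lower limit for a.e. $\tau\in(1,\tau^\dagger)$ and equals the new Nash equilibrium for $\tau>\tau^\dagger$.

*Proof:* (a) The action $l_i^*(u)$ is the projection of $(\beta_i-aS)/h_i$ onto $[l_i^{\min},l_i^{\max}]$, where the aggregate $S=S(u)$ solves $S-\sum_il_i^*=u$. As a function of $S$, the left side is piecewise affine with slope at least one. So $S(u)$ is increasing, piecewise affine and Lipschitz. For $u\ge u(0)$ we have $\eta^*_{i2}(u)=0$, while

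$$\eta^*_{i1}(u)=\max\{0,\;h_il_i^{\min}+aS(u)-\beta_i\}$$

is nondecreasing.

Put $Y_i=t\,l_i^*(\langle u\rangle_t)$ and $Z_i=t\,\eta_{i1}^*(\langle u\rangle_t)$. Both are Lipschitz, because $t\frac{d}{dt}\langle u\rangle_t=u-\langle u\rangle_t$ is bounded. Also, $Z_i$ is nondecreasing. Set $y_i=\dot Y_i$, $\mu_{i1}=\dot Z_i$ and $\mu_{i2}=0$.

Multiply the first equation of (6), taken at the level $\langle u\rangle_t$, by $t$ and differentiate. Since $F$ is affine, this gives the first equation of (7). The balances are $x_{ij}=t\,s_{ij}(l_i^*(\langle u\rangle_t))\ge0$, and $Z_i$ vanishes near every time at which $x_{i1}>0$. Hence $y$ is the banked equilibrium, and (18) applies.

(b) Apply Theorem 1(c) with $\varepsilon=1/T$, and use the path constructed in (a). For $\tau>1$ we have $\langle u\rangle_\tau=u_1-(u_1-u_0)/\tau$. On a piece where $l_i^*(u)=A_i+B_iu$, differentiation gives $y_i=A_i+B_iu_1$.

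For $\tau>\tau^\dagger$, the running average lies in $(u^\dagger,u_1)$, and $l^*$ is affine on the closure of this interval. So $y_i=l_i^*(u_1)$.

Each earlier piece ends at some level $u_i^\dagger<u_1$. On that piece, $l_i^*$ decreases strictly to $l_i^{\min}$. Therefore $A_i+B_iu_1<l_i^{\min}$. $\square$

**Remark 3.** By Corollary 2, the state at the switching time tends to the old equilibrium as $T\to\infty$, with multipliers that are positive but exponentially small. The recovery time nevertheless grows linearly in $T$. The class-$\mathcal{KL}$ estimate in [1, Corollary 1] therefore cannot be uniform over all positive initial multipliers. This does not affect convergence from a fixed initial state.

## VI. NUMERICAL EXAMPLES

The values below are evaluations of the formulas above, not simulations. The data are those of [1, Sec. VI]: $a=0.04$, $p_0=5$ and $\nu_i\xi_i^2=1$. Users 1–4 have $\hat l=(50,55,60,65)$ and lower limits $(40,44,46,52)$, in kWh. User 5 is stubborn and consumes $u$. While no limit is enforced,

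$$\bar l=\frac{2.04u+440}{2.2},\qquad l_i=\frac{2\hat l_i-5-0.04\,\bar l}{2.04}.$$

The first two thresholds of Corollary 3 are $u_1^\dagger\approx145.59$ and $u_2^\dagger\approx194.29$.

### A. A Single Revision

Suppose that user 5 holds $u=100$, as in [1], for a long time $T$, and then switches to $u=200$. The new Nash equilibrium has $(l_1,l_2)=(40,44)$. The limiting path is as follows.

| Time interval | $l_1$ (lower limit 40) | $l_2$ (lower limit 44) |
|---|---|---|
| $0$ to $T$ | 40.83 | 45.73 |
| $T$ to $1.84T$ | 39.01 | 43.91 |
| $1.84T$ to $17.53T$ | 40 | 43.89 |
| after $17.53T$ | 40 | 44 |

Recovery takes about $16.5T$, whatever the gains and the graph.

### B. A Periodic Stubborn Player

Suppose that user 5 alternates between $u=40$ and $u=240$ for equal durations. The mean, $140$, is below $u_1^\dagger$, so the average game has an inner equilibrium. By Corollary 2, all multipliers die out. If the period is long, user 1 eventually settles near $38.28$ kWh in every high phase, below its limit of $40$ kWh.

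## VII. CONCLUSIONS AND FUTURE WORK

With multiplicative multipliers, a limit on consumption acts as a limit on the running average of consumption. Under Assumptions 1 and 2, the slow limit of the strategy is the unique banked equilibrium, for small gains in general and for all gains under an affine price. For HVAC systems, this description holds for every bounded measurable schedule, up to a cumulative error of order $\log t$ with known optimal coefficients. For affine prices, the modified law (16) removes the effect in the slow limit.

Three questions are left open:

1. Does the logarithmic bound hold for non-quadratic costs?
2. Is the banked equilibrium unique without Assumption 2.3? That condition is used only in Lemma 1.
3. What replaces the argument of Lemma 1 when each user schedules several time slots?
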